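\documentclass[twocolumn,prl]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\def\eps{\varepsilon}
\def\tr{\mathop{\rm tr}}
\def\T{{\sf T}}
\def\ii{{\rm i}}
\def\dd{{\rm d}}

\title{Sharp lower bounds and non-universal zero-energy singularities
for random matrices with sum-rule correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sharp lower bounds are proved for the number of states near zero energy
of random matrices obeying the vibrational sum rule. They hold on every
periodic network with bounded, independent force constants of either
sign, drawn from a common regular (e.g.\ smooth or box) distribution.
The fraction of states in $[-\varepsilon,\varepsilon]$ is at least of
order $\varepsilon^{2/3}$ in dimension $D=1$ and $\varepsilon^3$ in
$D=3$. In $D=2$, the density of states at zero, broadened by $\eta$, is
at least of order $\eta\ln^2(1/\eta)$. Each bound is attained on an
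isostatic central-force lattice whose crystalline spectrum obeys the
Debye law: the chain, the twisted kagome lattice and a purpose-built
three-dimensional lattice. On the last two, every counting exponent in
$(0,D]$ occurs for a suitable distribution. The singularity is therefore
not determined by the dimensionality alone.
\end{abstract}

\maketitle

The dynamical matrix of a liquid, or of a mechanically unstable lattice,
has eigenvalues of both signs, and rigid translations are its null
vectors. This sum rule singles out zero energy in the middle of the band.
A cusp is indeed seen there in instantaneous normal mode spectra
\cite{Sastry,TE,Revisit}, and it is reproduced by mean-field theories
\cite{TE,Schirmacher}. Using the coherent potential approximation (CPA),
Taraskin and Elliott \cite{TE} found that the density of states (DOS) of
an unstable lattice behaves as $|\eps|^{-1/2}$ in $D=1$, as
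$\ln(1/|\eps|)$ in $D=2$, and as a positive constant plus a square-root
term in $D=3$. They proposed that these forms hold for any distribution
of force constants and any reference lattice, for scalar and vector
vibrations alike.

In one dimension, exceptions are familiar from other contexts. Singular
distributions change the exponents of a chain \cite{Alexander}, and
couplings of random sign can produce the exponent $2/3$ of the weakly
disordered band edge \cite{Derrida,Stinchcombe}. Do such exceptions exist
in higher dimensions? And how many low-energy states does the sum rule
really force, whatever the lattice? In this Letter, we prove lower bounds
for all periodic networks, and we construct lattices which attain them.
We know of no earlier bound of this generality beyond the elementary
Eq.~(\ref{A0}) below.

Consider a periodic network with finitely many sites and bonds per cell.
A bond $e=(ij)$ has the elongation $b_e\cdot u=n_e\cdot(u_i-u_j)$, where
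the displacements $u_i$ may be scalars or vectors and the $n_e$ are
periodic. For central forces, $n_e$ is the unit vector along the bond.
The Hamiltonian is
\begin{equation}
H=\sum_e t_e\,b_eb_e^{\T}=B^{\T}TB ,
\label{H}
\end{equation}
where $B$ has the rows $b_e^{\T}$ and $T={\rm diag}(t_e)$. The force
constants $t_e$ are independent copies of a bounded random variable $t$,
and $\langle\dots\rangle$ denotes the average. This is the model of
Ref.~\cite{TE} with $\gamma=1$, stable bonds being counted as positive.

Let $\nu$ be the infinite-volume limit of the mean normalized eigenvalue
distribution of $H$ with periodic boundary conditions. We write
$N(\eps)=\nu([-\eps,\eps])$, $N_+(\eps)=\nu((0,\eps))$ and
\[
g_\eta=\frac1\pi\int\frac{\eta\,\dd\nu(x)}{x^2+\eta^2} .
\]
The fraction of eigenvalues of the crystalline matrix $L=B^{\T}B$ in
$[0,\mu]$ is $N_0(\mu)$, and the Debye law means $N_0\asymp\mu^{D/2}$.
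Here $\asymp$ denotes bounds from both sides up to constants, while
$\sim$ means that the ratio tends to one. Positive constants $c,C$ may
depend on the network and on the distribution. The forms proposed in
Ref.~\cite{TE} correspond to $N\asymp\eps^{1/2}$, $\eps\ln(1/\eps)$ and
$\eps$ in $D=1,2$ and $3$.

Three classes of distributions will be used.

(i) A distribution is {\it regular} if there is a bounded function
$h\ge0$ with $\langle1/h(t)\rangle<\infty$ such that the laws $P$ of $t$
and $P_\theta$ of $t+\theta h(t)$ satisfy
\begin{equation}
\int\bigl(\sqrt{\dd P_\theta}-\sqrt{\dd P}\bigr)^2=O(\theta^2),
\qquad\theta\downarrow0 .
\label{reg}
\end{equation}
Any density of finite Fisher information, and thus any smooth density of
compact support, is regular with $h=1$. The uniform distribution on a
finite union of intervals is regular with $h=r^{3/4}$, where $r$ is the
distance to the nearest end point. Indeed, on $r>\theta^2$ the map
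$t\mapsto t+\theta h$ is injective and stays in the support, so that
$\int\sqrt{\dd P\,\dd P_\theta}\ge
\langle\sqrt{1+\theta h'};\,r>\theta^2\rangle=1-O(\theta^2)$.

(ii) A distribution is {\it balanced} if $\langle t^{-4}\rangle<\infty$
and $\langle t^{-1}\rangle=0$. We then put
$\sigma^2=\langle t^{-2}\rangle$.

(iii) A distribution with no atom at zero is of {\it type} $\alpha>0$ if,
as $x\downarrow0$, $P(0<\pm t<x)\sim c_\pm x^\alpha$ with $c_\pm>0$, and
$\langle t^{-1};\,|t|\ge x\rangle=O(x^{\alpha-1})$. An example is the
density $\alpha|t|^{\alpha-1}/2$ on $[-1,1]$. The box
$[1-\Delta,1+\Delta]$ of Ref.~\cite{TE} is of type $1$ for every
$\Delta>1$.

Our results, for $\eps,\eta,\mu\downarrow0$, are the following.

(A) {\it On every periodic network, and for every bounded distribution,}
\begin{equation}
N(\eps)\ge c\,\eps^D .
\label{A0}
\end{equation}
{\it If the distribution is regular, then also}
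\begin{align}
N(\eps)&\ge c\,\eps^{2/3} && (D=1), \label{A1}\\
g_\eta&\ge c\,\eta\ln^2(1/\eta) && (D=2). \label{A2}
\end{align}

(B) {\it The central-force kagome lattice, twisted by any angle
$0<\vartheta<\pi/3$, has $N_0(\mu)\sim\chi\mu$ with
$\chi=2/(\sqrt3\,\pi)$. On this lattice,}
\begin{align}
N_+(\eps)&\sim2\chi^2\sigma^2\eps^2\ln(1/\eps) && (\text{balanced}),
\label{B1}\\
N_+(\eps)&\sim c_+\bigl[\alpha\chi\,\eps\ln(1/\eps)\bigr]^\alpha
&& (\text{type }\alpha<2). \label{B2}
\end{align}

(C) {\it There is a periodic central-force lattice in $D=3$ with
$N_0\asymp\mu^{3/2}$, on which $N_+\asymp\eps^3$ for every balanced
distribution, and $N_+\asymp\eps^\alpha$ for every distribution of type
$\alpha<3$. On the nearest-neighbour chain, $N\le C\eps^{2/3}$ for every
balanced distribution.}

Negative energies are covered by replacing $t$ with $-t$.

The uniform distribution on $1\le|t|\le2$ is both regular and balanced.
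For it, Eq.~(\ref{B1}) gives
$g_\eta\sim(8/3\pi^3)\,\eta\ln^2(1/\eta)$. Together with (C), this shows
that (A) is sharp in each of $D=1,2,3$. Half of the modes in these
examples are unstable. Nevertheless, in $D=2$ and $3$ the DOS at zero
vanishes, where a divergence and a positive value, respectively, were
expected.

The possible exponents are also determined completely. For $D=2,3$ and
$\beta>0$, the law $N=\eps^{\beta+o(1)}$ occurs on some central-force
Debye lattice if and only if $\beta\le D$. All of $1\le\beta\le D$ is
obtained with bounded densities. The leading behaviour found in
Ref.~\cite{TE} is the member $\beta=1$ of this family. In particular, the
box distribution gives $N_+\sim(\chi/2\Delta)\,\eps\ln(1/\eps)$ on the
twisted kagome lattice as soon as $\Delta>1$.

We begin the proofs with Eq.~(\ref{A0}). A rigid translation modulated
with wavevector $k$ has elongations $O(|k|)$. The lowest Bloch eigenvalue
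of $L$ is therefore $O(k^2)$, and
\begin{equation}
N_0(\mu)\ge c\,\mu^{D/2} .
\label{N0}
\end{equation}
Since $H^2=B^{\T}(TBB^{\T}T)B\le CL$, the min-max principle gives
$N(\eps)\ge N_0(c\eps^2)$, which is Eq.~(\ref{A0}).

Without randomness, nothing more is true in $D=1,2$. Take $t=(-1)^x$ on
the chain, or $t=(-1)^{x_1}$ and $(-1)^{x_1+x_2}$ on the horizontal and
vertical bonds of the scalar square lattice. The diagonal of $H$
vanishes, and one obtains the free chain and the $\pi$-flux lattice, with
$N\asymp\eps^D$. The enhancements in Eqs.~(\ref{A1}) and (\ref{A2}) are
thus induced by the disorder.

To prove Eq.~(\ref{A1}), we stiffen a segment by an amount which is
hidden in the statistical fluctuations, a device used for other problems
in Refs.~\cite{AW,Chatterjee}. Let $\psi$ be a unit vector, equal to a
rigid translation multiplied by a tent function of large width $\ell$, so
that $\|B\psi\|\le C/\ell$. Let $\hat h$ be the diagonal matrix with
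entries $h(t_e)$ on the $O(\ell)$ bonds touching the support of $\psi$,
and zero elsewhere. Put
\[
\eta=\ell^{-3/2},\qquad \Theta=a\ell^{-1/2},\qquad
H_\theta=H+\theta B^{\T}\hat hB ,
\]
\[
u_\theta=(H_\theta-\ii\eta)^{-1}\psi,\qquad
j_\theta=\hat h^{1/2}Bu_\theta .
\]
The left side of Eq.~(\ref{reg}) is subadditive for independent
variables, and its square root bounds the total variation distance. We
can therefore fix $0<a<1$ so that, for $0\le\theta\le\Theta$, the
probability of any event differs by at most $1/8$ between $H_\theta$ and
$H$.

We claim that, for a sufficiently small $\kappa\le1/2$ independent of
$\ell$,
\begin{equation}
{\rm Prob}\,(\eta\|u_0\|>\kappa)\ge1/8 .
\label{claim}
\end{equation}
Suppose that this fails. Then $\eta\|u_\theta\|>\kappa$ has probability
at most $1/4$ for each $\theta$. Hence, with probability at least $1/2$,
the set
\[
S=\{\theta\in[0,\Theta]:\ \eta\|u_\theta\|\le\kappa\}
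\]
has measure at least $\Theta/2$. By Markov's inequality, we also have
$\sum_e(b_e\cdot\psi)^2/h(t_e)\le C\ell^{-2}$ with probability at least
$3/4$. Fix a configuration with both properties.

Subtracting the equations for $u_\theta$ and $u_{\theta'}$ gives
\[
(\theta-\theta')(j_{\theta'},j_\theta)
=(u_{\theta'},\psi)-(\psi,u_\theta)+2\ii\eta(u_{\theta'},u_\theta).
\]
Multiply this by $f(\theta)f(\theta')/(\theta-\theta')$, with $f$ real
and $|f|\le1$, and integrate over $S\times S$ as a principal value. The
Hilbert kernel $1/(\theta-\theta')$ has norm $\pi$ on square-integrable
vector functions, so that
\begin{equation}
\Bigl\|\int_S f(\theta)j_\theta\,\dd\theta\Bigr\|^2
\le\frac{2\pi\Theta(\kappa+\kappa^2)}{\eta} .
\label{hilbert}
\end{equation}
On the other hand,
$(\psi,H_\theta u_\theta)=1+\ii\eta(\psi,u_\theta)$ has real part at
least $1/2$ on $S$, while
\[
(\psi,H_\theta u_\theta)=(\hat h^{-1/2}TB\psi,j_\theta)
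+\theta\,(\hat h^{1/2}B\psi,j_\theta).
\]
Both fixed vectors on the right have norm at most $C/\ell$. Integrate
over $S$ and use Eq.~(\ref{hilbert}) with $f=1$ and $f=\theta$. The
result is $\Theta/4\le C\ell^{-1}(\kappa\Theta/\eta)^{1/2}$, that is,
$\kappa\ge c\,\Theta\eta\ell^2=ca$. This is false for small $\kappa$, and
Eq.~(\ref{claim}) follows.

Thus $\langle\eta^2\|u_0\|^2\rangle\ge\kappa^2/8$. The mean spectral
measure of $\psi$ then has weight at least $\kappa^2/16$ on
$|x|\le4\eta/\kappa$. Translates of $\psi$ with disjoint supports are
orthonormal and have density $c/\ell$. Hence $N(4\eta/\kappa)\ge c/\ell$,
which is Eq.~(\ref{A1}).

In two dimensions, all length scales contribute equally, and they have to
be added up. Let $\tau$ be the trace divided by the dimension $n$ of $H$,
and write
\[
(H-\ii\eta)^{-1}=F+\ii J,\qquad x_e=Fb_e,\qquad y_e=Jb_e ,
\]
with real $F$ and $J$. Then
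$\partial F/\partial t_e=y_ey_e^{\T}-x_ex_e^{\T}$. Put
$s=\ln(1/\eta)$ and
\[
U=\langle\tau(H^2+\eta^2)^{-1}\rangle,\qquad
Q=\langle\tau J^2\rangle=\frac12\frac{\dd U}{\dd s} .
\]

For a smooth function $\phi(t)$ of zero mean, apply the Cauchy--Schwarz
inequality to $\int\phi\,(\dd P_\theta-\dd P)$, use Eq.~(\ref{reg}), and
let $\theta\to0$. This gives
$\langle h\phi'\rangle^2\le C\langle\phi^2\rangle$. We take for $\phi$
the centred conditional mean of an entry of $F$, given $t_e$. These
functions are orthogonal for different $e$ (cf.\ Ref.~\cite{AW}), and so
\begin{equation}
\sum_e\bigl\|\langle h(t_e)(x_ex_e^{\T}-y_ey_e^{\T})\rangle
\bigr\|_{\rm HS}^2\le C\langle\tr F^2\rangle\le CnU ,
\label{bessel}
\end{equation}
where HS denotes the Hilbert--Schmidt norm.

Let $w_e=\langle t_ex_e\rangle$, and let $\hat w$ be a unit vector along
$w_e$. By the Cauchy--Schwarz inequality,
\[
|w_e|^2\le\langle t^2/h\rangle\,
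\langle h(t_e)(\hat w\cdot x_e)^2\rangle .
\]
Testing the $e$th matrix in Eq.~(\ref{bessel}) on $\hat w$, we see that
its norm is at least $c|w_e|^2-C\langle|y_e|^2\rangle$. There are $O(n)$
bonds, and $\sum_e|y_e|^2=\tr JLJ\le C\tr J^2$. Summation over $e$
therefore yields
\begin{equation}
n^{-1}\sum_e|w_e|^2\le C\bigl(\sqrt U+Q\bigr).
\label{wupper}
\end{equation}

The same sum can be bounded from below. The matrix $W$ with columns $w_e$
satisfies $WB=\langle FH\rangle=1-\eta\langle J\rangle$. With
$Y=(L+\eta^2)^{-1/2}$, this reads $Y=W(BY)+\langle J\rangle(\eta Y)$.
Both $BY$ and $\eta Y$ have norm at most one, so that
\[
\tau Y^2\le2n^{-1}\sum_e|w_e|^2+2Q .
\]
In infinite volume, $\tau Y^2\ge cs$ by Eq.~(\ref{N0}). Combining this
with Eq.~(\ref{wupper}), we obtain, for large $s$,
\begin{equation}
cs\le\sqrt U+\dd U/\dd s .
\label{ode}
\end{equation}
Since $U$ increases with $s$, integration over $[s/2,s]$ gives
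$cs^2\le s\sqrt U+U$. Hence $U\ge cs^2$. As $g_\eta=\eta U/\pi$, the
proof of (A) is complete.

We now turn to the lattices which attain the bounds. They are isostatic,
meaning that $B$ is a square matrix. We first establish their Debye laws,
and then treat the disorder on all of them together.

The phonons of the twisted kagome lattice were studied by Sun
{\it et al.} \cite{Sun}; the facts needed here can be checked as follows.
Use complex positions, with $\omega={\rm e}^{2\pi\ii/3}$ and
$\rho=(1+\ii\tan\vartheta)/2$. For $x\in(1-\omega)\mathbb Z[\omega]$, the
bonds form two triangles, with vertices $x+\rho\omega^j$ and
$x+1-\bar\rho\omega^j$ ($j=0,1,2$). A cell has area $3\sqrt3/2$, three
sites and six bonds. The symmetries $r\mapsto\omega r$ and
$r\mapsto1-\bar r$ make all bonds equivalent.

In a zero mode of wavevector $k$, each triangle moves rigidly. Let
$a^\pm,b^\pm$ be the translation amplitudes of the two kinds of triangle,
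in the components $u_1\pm\ii u_2$, and let $\varphi,\varphi'$ be their
rotations. With $\zeta_j={\rm e}^{\ii k\cdot\omega^j}$, where the dot is
the Euclidean product, the matching conditions at the vertices are
\begin{align*}
a^++\ii\varphi\rho\omega^j&=\zeta_j(b^+-\ii\varphi'\bar\rho\omega^j),\\
a^--\ii\varphi\bar\rho\omega^{-j}
&=\zeta_j(b^-+\ii\varphi'\rho\omega^{-j}).
\end{align*}
Put $f_m=\frac13\sum_j\zeta_j\omega^{mj}$. Summing with the weights
$\omega^{\pm j}$ and eliminating $\varphi$, we obtain
\[
\begin{pmatrix}
f_1&0&-\bar\rho f_2\\
0&f_2&\rho f_1\\
\bar\rho f_2&\rho f_1&(\rho^2-\bar\rho^2)f_0
\end{pmatrix}
\begin{pmatrix}b^+\\ b^-\\ \ii\varphi'\end{pmatrix}=0 .
\]
Since $\zeta_0\zeta_1\zeta_2=1$, the imaginary part of the determinant is
\[
-\frac{\tan\vartheta}{9}\sum_j
\bigl[1-\cos k\cdot(\omega^j-\omega^{j+1})\bigr].
\]
In the Brillouin zone, it vanishes only at $k=0$. There the last row
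forces $\varphi'=0$, and only the two translations survive.

The two small eigenvalues of $L$ are given, to order $k^2$, by the
relaxed energy of a uniform deformation $u=p_0r+q_0\bar r$. If the
triangles deform as $pr+q\bar r$ and $p'r+q'\bar r$, the constraints are
$p\rho+p'\bar\rho=p_0$ and $q\bar\rho+q'\rho=q_0$. The squared
elongations of the first triangle add up to
$9|\rho|^2[({\rm Re}\,p)^2+|q|^2/2]$, and likewise for the second. The
first constraint can be met by imaginary $p,p'$, so the minimum per cell
is $9|q_0|^2/4$. A wave of unit amplitude has $|q_0|=|k|/2$, whatever its
polarization. With three sites per cell, both eigenvalues are
$\sim3k^2/16$, which gives $N_0\sim2\mu/(\sqrt3\,\pi)$.

In three dimensions, we first write down a suitable square system of
linear forms, and then realize it by springs, in the spirit of Kempe's
linkages \cite{Kempe}. Place five basic sites in each cell $x$ of
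$\mathbb Z^3$, and join three of them into a non-degenerate triangle.
Change coordinates linearly, in the same way in every cell. The nine
displacement components of the triangle are replaced by its three
elongations and a rigid motion $a+\Omega\times(r-x)$. The six components
of the other two sites, taken relative to that motion, are arranged into
a traceless symmetric tensor $\Sigma$ and a scalar $y$. With derivatives
understood as symmetric differences between cells, consider the
$1+3+3+5$ forms
\begin{equation}
\begin{gathered}
y,\qquad\Omega-\tfrac12{\rm curl}\,a,\qquad{\rm div}\,\Sigma,\\
{\rm dev\,sym}\,\nabla a+{\rm sym\,curl}\,\Sigma ,
\end{gathered}
\label{forms}
\end{equation}
where dev removes the trace. All of them vanish on rigid motions of the
whole lattice.

The last eight forms act on $(a,\Sigma)$. Their symbol is linear in
$q=(\sin k_1,\sin k_2,\sin k_3)$ and covariant under rotations of $q$. It
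is invertible for $q\ne0$, as is seen by taking $q=e_3$. The divergence
condition gives $\Sigma e_3=0$. The tensor $e_3\times\Sigma$ is then
symmetric, annihilates $e_3$, and has the same norm as $\Sigma$. The last
form applied to $e_3$ gives $a/2+a_3e_3/6=0$. Hence $a=0$, and then
$\Sigma=0$. Consequently, the forms (\ref{forms}) together with the
triangle elongations have a $15\times15$ symbol with eight singular
values $\asymp|q|$ and seven $\asymp1$.

To realize the forms of the cell $x=0$, we add auxiliary sites one at a
time. Each is attached to earlier sites by three non-coplanar bonds. For
the moment, assume that these bonds and the triangle of this cell are
unstretched, and subtract a global rigid motion so that the triangle is
at rest. One site attached to the triangle creates a fixed tetrahedron.
Any other point can then be made a fixed site, by attaching it to a
suitable face.

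Call a form {\it readable} if it equals $m\cdot u_i$ for some site $i$
and vector $m\ne0$; its line is $i+\mathbb Rm$. This line can be turned.
Place a site $i'$ on it, attached to $i$ and to two fixed sites in
directions perpendicular to $m$. Then $u_{i'}$ is parallel to $m$ and
$m\cdot u_{i'}=m\cdot u_i$. The form can therefore be read at $i'$ along
any direction not perpendicular to $m$.

It follows that a sum of two readable forms can be made readable. After
turning one line if necessary, their lines are distinct. Take a generic
point $l$ on the second line, and turn the first line at a generic point
so that it passes through $l$. The two forms are now $m\cdot u_i$ and
$m'\cdot u_j$, with lines crossing at $l$. A site at $l$, attached to
$i$, to $j$ and to a fixed site, has
$(m+m')\cdot u_l=m\cdot u_i+m'\cdot u_j$.

Each of the twelve forms (\ref{forms}) is a finite sum of readable forms
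at basic sites, and can thus be written as $m\cdot u_i$. For each, add
one further bond, from $i$ to a new fixed site on its line. Repeat the
construction periodically; generic choices keep all sites distinct. Each
auxiliary site brings three bonds, and the five basic sites account for
$3+12$ bonds, so the lattice is isostatic.

For arbitrary displacements, the elongation of each further bond is a
non-zero multiple of its form, plus a combination of the elongations
which were set to zero. Moreover, the attaching bonds act on the
auxiliary sites through an invertible block-triangular matrix. Row and
column operations, bounded together with their inverses uniformly in $k$,
therefore reduce the Bloch matrix of $B$ to the above $15\times15$ symbol
and an identity block. Hence $N_0\asymp\mu^{3/2}$.

We can now count the states of the disordered isostatic lattices. Put
$V=T^{-1}$ and $K=BB^{\T}$; the latter has the same spectrum as $L$
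\cite{KL}. On our lattices, the kernel of $B$ has bounded dimension. It
can be removed by a perturbation of bounded rank, which leaves $\nu$
unchanged. Then
\begin{equation}
\eps H^{-1}-1=B^{-1}(\eps V-K)(B^{-1})^{\T} .
\label{pencil}
\end{equation}
By Sylvester's law of inertia, the number of eigenvalues of $H$ in
$(0,\eps)$ equals the number of positive eigenvalues of $\eps V-K$.

When $K$ is the scalar Laplacian and $V_e=\pm1$, the pencil $\eps V-K$
describes spin waves in the Mattis model. The densities $\eps^{-1/3}$,
$\eps\ln(1/\eps)$ and $\eps^2$ have long been predicted for that model
\cite{Sherrington,Stinchcombe,GC}, and we do not claim these exponents as
new. Equation~(\ref{pencil}) explains their appearance in the present
problem, while (A) shows that they are extremal also among networks for
which no such reduction exists.

Let $n(X,s)$ be the mean fraction of eigenvalues of a symmetric matrix
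$X$ which exceed $s$, and let $\|X\|_p^p=\langle\tau|X|^p\rangle$. Ranks
are likewise understood as mean fractions of the dimension. Weyl's
inequality gives
\begin{equation}
n(X+X',s+\delta)\le n(X,s)+\delta^{-p}\|X'\|_p^p .
\label{weyl}
\end{equation}
For $\mu>0$, put $R=\max(K,\mu)^{-1}$ and $X=\eps R^{1/2}VR^{1/2}$. The
matrix $R^{-1}-K\ge0$ has rank at most $N_0(\mu)$, so the
Birman--Schwinger argument yields
\begin{equation}
n(X,1)\le N_+(\eps)\le n(X,1)+N_0(\mu).
\label{BS}
\end{equation}
This is to be read in finite volume, with the volume sent to infinity
before any other limit. The upper bounds below, applied to $\pm t$, show
that $\nu(\{0\})=0$. Since the asymptotic forms vary regularly with
$\eps$, the end points of the interval are then immaterial.

Only fourth moments are required. Let $\xi$ be diagonal, with independent
and identically distributed entries of zero mean and moments $m_2,m_4$.
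Let $A,A'\ge0$ be non-random, and put $d(A)=\max_eA_{ee}$ and
$Z=A^{1/2}\xi A'^{1/2}$. Then
\begin{align}
\|A^{1/2}\xi A^{1/2}\|_4^4
&\le3m_2^2d(A)^2\tau A^2+m_4d(A)^4, \label{m1}\\
\|ZZ^{\T}-\langle ZZ^{\T}\rangle\|_2^2
&\le2m_2^2d(A)^2\tau A'^2\nonumber\\
&\quad+m_4d(A)^2d(A')^2 . \label{m2}
\end{align}
For Eq.~(\ref{m1}), expand $\langle\tr(\xi A)^4\rangle$. Each of the
three pairings contributes at most
$m_2^2\sum_{e,f}A_{ee}A_{ff}A_{ef}^2$, because
$A_{ef}^2\le A_{ee}A_{ff}$. Four equal indices give the last term. For
Eq.~(\ref{m2}), write
$ZZ^{\T}=\sum_{e,f}\xi_e\xi_fA'_{ef}a_ea_f^{\T}$, where the columns $a_e$
of $A^{1/2}$ satisfy $|a_e|^2=A_{ee}$. The bound follows since the
variables $\xi_e\xi_f$ ($e<f$) and $\xi_e^2-m_2$ are orthogonal.

By periodicity, $d(A)\le C\tau A$ for every non-negative function $A$ of
$K$. On the twisted kagome lattice, symmetry gives $A_{ee}=\tau A$.

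Suppose first that the distribution is balanced, and take $\xi=\eps V$,
so that $m_2=\sigma^2\eps^2$ and $m_4=O(\eps^4)$. On the chain, choose
$\mu=\eps^{4/3}$. Then $d(R)=O(\mu^{-1/2})$ and
$\tau R^2=O(\mu^{-3/2})$, so that Eqs.~(\ref{BS}) and (\ref{m1}) give
$N_+=O(\eps^{2/3})$.

For $D=2$, put $\mu_*=2\chi\sigma^2\eps^2\ln(1/\eps)$, and for $D=3$, put
$\mu_*=\eps^2$. In both cases, let $N_*=\mu_*^{D/2}$. Fix a large $M$. In
what follows, $O$ and $o$ refer to $\eps\to0$ at fixed $M$, whereas $C$
is independent of $M$. Choose $\mu=\mu_*/M$, and split $R=A+A'$ into its
spectral parts with $K\le M\mu_*$ and $K>M\mu_*$. The Debye law gives
\begin{gather*}
m_2d(A)=o(\mu_*),\qquad\tau A^2=O(N_*/\mu_*^2),\\
\tau A'^2\le CM^{-1/2}N_*/\mu_*^2,\qquad m_4d(R)^4=o(N_*),\\
c_1\mu_*\le m_2A'_{ee}\le c_2\mu_* .
\end{gather*}
In $D=2$, we have $A'_{ee}\sim2\chi\ln(1/\eps)$, so that $c_1,c_2\to1$.
In $D=3$, $A'_{ee}$ tends to $(K^{-1})_{ee}\in(0,\infty)$, so that
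$c_1,c_2$ are positive constants independent of $M$.

Now $X=A^{1/2}\xi A^{1/2}+A'^{1/2}\xi A'^{1/2}+Z+Z^{\T}$. By
Eq.~(\ref{m1}), the sum of the first two terms has
$\|\cdot\|_4^4\le(CM^{-1/2}+o(1))N_*$. The ranges of $A$ and $A'$ are
orthogonal, so the positive eigenvalues of $Z+Z^{\T}$ are the square
roots of those of $ZZ^{\T}$. By Eq.~(\ref{m2}),
$\|ZZ^{\T}-\langle ZZ^{\T}\rangle\|_2^2=o(N_*)$, while
\[
c_1\mu_*A\le\langle ZZ^{\T}\rangle
=m_2\sum_eA'_{ee}a_ea_e^{\T}\le c_2\mu_*A .
\]
For $s\in[1/2,2]$ and large $M$, we have
$n(c_i\mu_*A,s)=N_0(c_i\mu_*/s)$. Apply Eq.~(\ref{weyl}) in both
directions, insert the result in Eq.~(\ref{BS}), and take the limits
$\eps\to0$, $M\to\infty$ and $\delta\to0$ in this order. In $D=2$, this
gives $N_+\sim\chi\mu_*$, which is Eq.~(\ref{B1}). In $D=3$, it gives
$N_+\asymp\eps^3$.

Suppose next that the distribution is of type $\alpha<D$, with $D=2$ or
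$3$. The count is now dominated by isolated weak bonds. Put
$\lambda=\alpha\chi\ln(1/\eps)$ for $D=2$ and $\lambda=1$ for $D=3$, and
choose
\[
t_*=\eps\lambda,\qquad N_*=t_*^\alpha,\qquad
\mu=\frac{N_*^{2/D}}{\sqrt{\ln(1/\eps)}} .
\]
Then $N_0(\mu)=o(N_*)$, $\tau R^2=O(\mu^{D/2-2})$ and
$R_{ee}/\lambda\to\gamma_e$, where $\gamma_e=1$ for $D=2$ and
$\gamma_e=(K^{-1})_{ee}$ for $D=3$. We split $X$ into three parts,
according to the size of $|t_e|$.

The bonds with $|t_e|<t_*/M$ contribute a matrix of rank at most
$CM^{-\alpha}N_*$.

The bonds with $|t_e|\ge Mt_*$ contribute $R^{1/2}(m_1+\xi)R^{1/2}$, with
centred $\xi$. The mean is $m_1=O(N_*/\lambda)=o(\mu)$, so that
$\|m_1R\|\to0$. Further, $m_4\le CM^{\alpha-4}N_*/\lambda^4$. The
variance is $m_2=O(N_*/\lambda^2)$ for $\alpha<2$, and
$m_2=O(\eps^2\ln(1/\eps))$ for $2\le\alpha<3$. In each case,
$m_2^2\lambda^2\tau R^2=o(N_*)$, and Eq.~(\ref{m1}) gives
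\[
\|R^{1/2}\xi R^{1/2}\|_4^4\le(CM^{\alpha-4}+o(1))N_* .
\]

The remaining bonds form a set $I$ of density $O(N_*)$. Their
contribution has the same non-zero eigenvalues as
$\eps R_I^{1/2}V_IR_I^{1/2}$, where the subscript denotes the principal
submatrix. Let $\Gamma$ be the diagonal part of $R_I$. By independence,
\[
\|R_I-\Gamma\|_2^2=O(N_*^2\tau R^2)=o(N_*\lambda^2).
\]
Taking matrix elements between eigenvectors of $R_I$ and of $\Gamma$, and
using $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$, we find
$\|R_I^{1/2}-\Gamma^{1/2}\|_2^2=o(N_*\lambda)$. This difference is
therefore the sum of a matrix of norm $o(\sqrt\lambda)$ and a matrix of
rank $o(N_*)$. Since $\|\eps V_I\|\le M/\lambda$, we may replace
$\eps R_I^{1/2}V_IR_I^{1/2}$ by the diagonal matrix $\eps\Gamma V_I$, up
to norm $o(1)$ and rank $o(N_*)$. For $s\in[1/2,2]$ and large $M$,
\[
n(\eps\Gamma V_I,s)\sim
c_+\bigl(\overline{\gamma_e^\alpha}\,s^{-\alpha}-M^{-\alpha}\bigr)N_* ,
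\]
where the bar is the average over the bonds of a cell. The same three
limits as before give $N_+\sim c_+\overline{\gamma_e^\alpha}\,N_*$. This
completes the proofs of (B) and (C).

The departure from Ref.~\cite{TE} has a simple mean-field reading.
Equation~(\ref{B1}) can be written as $N_+\sim N_0(\eps/z)$, with the
multiplicative effective field
$z(\eps)=[2\chi\sigma^2\eps\ln(1/\eps)]^{-1}$. The universal forms were
derived for a field which is smooth at zero energy, whereas this one
diverges. The springs of an isostatic network act as if they were in
series, and for a balanced distribution their compliances cancel on
average.

Some limits of these results should be noted. The examples rely on
isostaticity, and the three-dimensional one is artificial, with more soft
branches than an ordinary crystal. They do not contradict the CPA forms
on over-constrained lattices such as f.c.c., or in liquids. The general
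bound (\ref{A2}) concerns the broadened DOS. It implies
$N(\eps)\ge c\eps^2\ln(1/\eps)$ along a sequence $\eps\to0$, but we have
not proved this inequality for every small $\eps$ on an arbitrary
network.

In conclusion, we have determined how weak the zero-energy singularity
can be on periodic networks with independent, bounded and regularly
distributed force constants. The sum rule enforces
$N\ge c\eps^{2/3}$ in one dimension, $g_\eta\ge c\eta\ln^2(1/\eta)$ in
two and $N\ge c\eps^3$ in three, and none of these orders can be raised.
In two and three dimensions, a single central-force lattice with a Debye
spectrum displays every counting exponent in $(0,D]$ as the distribution
is varied. Any universality statement for the singularity must therefore
restrict the lattice or the distribution, and not only the dimension.

\end{document}
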